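# Connected Coverage on Solid Grids Is Hard, Even with Spare Agents and Spare Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Drones on a survey mission must often keep a multi-hop radio link to their base. We study this planning problem on two-dimensional grid maps, where agents start at the base, may share cells, and communicate within a Euclidean range that ignores obstacles. We prove that reachability and coverage are PSPACE-complete for every fixed integer range of at least 4, even when the free cells form a tree. Our main result is that extra resources do not make planning tractable. For some ε > 0, it is NP-hard to distinguish $N$-cell maps that $k$ agents of range 4 can cover from maps in which $N^\varepsilon k$ agents of range $4N^\varepsilon$ cannot reach a given cell.

## 1 Introduction

In search and rescue, a fleet of drones explores an area while streaming data to a supervisor. Drones that are far from the supervisor use others as relays. Before the mission, the operator must decide how many drones to bring and how powerful their radios should be.

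Charrier et al. [2019] modeled such missions by graphs with movement edges and communication edges. They showed that reachability and coverage are PSPACE-complete in general. They also showed that both are easy on *sight-moveable* graphs, which rule out communication through obstacles, and they proposed solid grids as a further case to examine.

Radio signals do cross thin walls, water and no-fly zones. A common model is therefore a two-dimensional map on which two agents communicate whenever they are close enough. The published PSPACE-hardness proofs that we know of do not cover this model. They either choose the communication edges freely [Tateo et al., 2018; Charrier et al., 2020] or use a third dimension [Calviac et al., 2023]. They also fix the fleet size and the links exactly. One could thus hope that planning is easy in the plane, or that it becomes easy with some spare drones and stronger radios.

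We refute both hopes, unless P = NP. All our results hold on maps whose free cells form a tree, and hence on solid grids.

* Reachability and coverage are PSPACE-complete for every fixed integer range $r\ge4$ (Theorem 14).
* For some $\varepsilon>0$, it is NP-hard to tell whether $k$ agents of range 4 can cover an $N$-cell map, or whether even $N^\varepsilon k$ agents of range $4N^\varepsilon$ cannot reach a given cell (Theorem 15). So neither the fleet size nor the range can be efficiently approximated within $N^\varepsilon$. Since $N$ agents always suffice, only the exponent can be improved for the fleet size.
* The bounded-length problems are NP-complete at range 4 (Corollary 18).

The difficulty is that in the plane, a radio link that crosses a corridor can be used by any agent in that corridor. Spare agents can therefore forge the signals that a reduction sends across the map. We use a gadget, the *vault*, which can be crossed only if many separate signals are present at the same instant. Spare agents can forge any one of these signals, but they are too few to forge them all together. Vaults let us simulate a pebble game so that the product of fleet size and range measures the number of pebbles.

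As in [Charrier et al., 2019], agents are anonymous, start at the base and are not subject to collisions.

Section 2 gives the definitions and the results we use. Section 3 contains the simulation. Sections 4 and 5 derive the hardness results. Section 6 discusses related work and Section 7 concludes.

## 2 Preliminaries

### 2.1 Topological graph

**Definition 1 (Topological graph).** A topological graph consists of a finite set of nodes with a distinguished *base* $B$, a set of movement edges, and a set of undirected communication edges.

**Definition 2 (Map).** A map is a finite set $V\subset\mathbb Z^2$ of *free cells* with a base $B\in V$. For a range $r\ge1$, the topological graph $G(V,r)$ has node set $V$. Two cells, equal or not, are joined by a movement edge if their Euclidean distance is at most 1, and by a communication edge if it is at most $r$. The map is a *tree map* if its movement graph, without the loops, is a tree.

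A grid graph is *solid* if all its bounded faces are unit squares. A tree map has no bounded face, so it is solid.

### 2.2 Execution

**Definition 3 (Execution).** A *configuration* of $k$ agents is a tuple $\langle c_1,\dots,c_k\rangle$ of nodes such that $\{B,c_1,\dots,c_k\}$ induces a connected communication graph. An *execution* is a sequence of configurations in which each agent follows a movement edge at each step. It is *covering* if it starts and ends with all agents at $B$ and visits every node.

On a map, the reverse of an execution is an execution. An execution remains valid if we increase the range or add agents that stay at $B$.

### 2.3 Decision problems

**Definition 4 (Problems).** *Reachability* asks whether a given configuration can be reached from $\langle B,\dots,B\rangle$. *Coverage* asks whether a given number $k$ of agents have a covering execution. In *bReachability* and *bCoverage*, the execution must also have length at most a given $\ell$.

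Numbers are written in unary, and a map is given by the list of its $N$ free cells.

### 2.4 Known results

**Proposition 5** [Charrier et al., 2019]**.** Reachability and Coverage are in PSPACE. bReachability and bCoverage are in NP.

We use the reversible pebble game of Bennett [1989], with OR gates as in [Lingas, 1978].

**Definition 6 (Circuit, price).** A *circuit* is a directed acyclic graph in which each node is a source, or an AND or OR gate with one or two predecessors. Each node has a set of *clauses*. A source has none. An AND gate has a clause $\{u\}$ for each predecessor $u$. An OR gate has one clause, containing all its predecessors.

A set of nodes *enables* $v$ if it meets every clause of $v$. A *pebbling* is a sequence of sets of nodes that starts at $\emptyset$, in which each move adds or removes one enabled node. The *price* of $v$ is the least $p$ such that some pebbling with sets of size at most $p$ ends in a set that enables $v$.

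**Theorem 7** [Chan et al., 2015, Theorem 3.2 and Proposition 2.1]**.** Given an integer $p$ and a circuit with a single sink and no OR gate, it is PSPACE-complete to decide whether the sink has price at most $p$.

Chan et al. call this quantity the surrounding price.

## 3 Solid-Grid Topological Graphs

This section shows that tree maps simulate the pebble game. Let $d=1$ for circuits without OR gates, and $d=2$ otherwise.

**Theorem 8.** From a circuit with $n$ nodes and an integer $R\ge4$, one can compute, in time polynomial in $n$ and $R$, a tree map $V$, an integer $\Lambda\ge 100R$ and a cell $z_v$ for each node $v$. For every integer $r\in[4,R]$, the following hold in $G(V,r)$.

**(a)** Suppose that every node has price at most $p\le n$, and let $k\ge(p+\frac13)\Lambda/r$. Then $k$ agents have a covering execution. For each $v$, they can also reach a configuration $c_v$ that has an agent on $z_v$ and is computable in polynomial time. The lengths of these executions are bounded by a fixed polynomial in $n$, $R$ and the lengths of the pebblings used.

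**(b)** If $k$ agents starting at $B$ can bring one agent to $z_v$, then $v$ has price at most $d\,(kr/\Lambda+\frac1{10})$.

### 3.1 Construction

Let $v_1,\dots,v_n$ be a topological order of the circuit, and put
$$\lambda=100n^2,\quad b=2000n^3,\quad g=4nb/\lambda=80n^2,\quad w=2g+2,\quad h=2b(g+1)+1 .$$
We first define a weighted plane graph $H$ with horizontal and vertical edges (Figure 1). We then turn it into a map.

**Rows.** The rows lie at consecutive integer heights. The lowest is the *rail*. Above it come, for $i=1,\dots,n$ in turn, the rows $L_{i,0},\dots,L_{i,h}$ and a *service row* $S_i$. We call $L_{i,0}$ the *sill* of $v_i$, and $A_i=L_{i,h}$ its *lane*. Every row has a vertex at abscissa 0. The vertical path through these vertices is the *trunk*, and its lowest vertex is $B$.

**Bays.** Each clause of each node receives $b$ *bays*. The bays are placed side by side to the right of the trunk, in the order of their nodes. A bay of $v_i$ takes $2w+2$ consecutive abscissas and contains the following vertical paths.

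* At the first abscissa is a *mast*, with vertices on the rail and on $A_1,S_1,\dots,A_{i-1},S_{i-1}$.
* At the other abscissas are *columns*, numbered $-w,\dots,w$, with vertices on $L_{i,0},\dots,L_{i,h}$.
* Below column 0 is a *feeder*, with vertices on $A_1,S_1,\dots,A_{i-1},S_{i-1}$ and $L_{i,0}$.

After the last bay comes a final mast, with vertices on the rail and on all the $A_i$ and $S_i$. Its vertex on $A_i$ is $z_{v_i}$.

Consecutive vertices of each row are joined by horizontal edges. For $y<h$, the row $L_{i,y}$ does not extend past the bays of $v_i$, so no two edges cross.

The at most $2b$ bays of $v_i$ form its *vault*. The part of $A_i$ from its first mast onward is the *yard* of $v_i$.

```
     trunk         mast      columns
A_3    +===================o=====o=====o=====  lane
       |                   :     :     :
       +===================o=====o=====o=====
       |                   :     :     :
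L_3,0  +===================o-----o-----o=====  sill
       |                         :
S_2    +=============o===========o===========
       |             :           :
A_2    +==== ... ====o===========o===========
       |             :           : feeder
S_1    +==== ... ====o===========o===========
       |             :           :
A_1    +==== ... ====o~~~ tap ~~~o===========
       |             :
       B---- ... ----o-----------------------  rail
```

*Figure 1: A bay of $v_3$ for the clause $\{v_1\}$, drawn with $w=1$ and $h=2$. Double lines are long edges. Dotted edges carry communication but cannot be walked through.*

**Weights.** Vertical edges, edges of the rail, and sill edges between two columns of the same bay have weight 0. In a bay of a clause $C$, for each $v_j\in C$, the edge of $A_j$ from the mast to the feeder is a *tap* and has weight 1. All other edges are *long* and have weight $\lambda$.

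**Cuts.** Every vertical edge outside the trunk is *cut* at one end. The cut is at its end on a lane if it has one, and at its upper end otherwise. The edge is then a *stub* of the row that contains its other end.

**The map.** Let $D$ be the total length of this drawing of $H$, and put
$$\kappa=4\lambda D,\qquad U=\kappa D,\qquad \sigma=100nR,\qquad \Lambda=bU\sigma .$$

First stretch the drawing by the factor $\kappa$. Then insert $\omega D$ bumps in each edge of weight $\omega>0$. The $j$-th bump replaces the unit step between offsets $2j-1$ and $2j$ from the left end: it goes up by $\kappa/2$, right by 1, and down by $\kappa/2$. All offsets are at most $\kappa/2$, so the drawing remains plane. The bumps add $\omega U$ to the length of the edge, whereas the whole drawing had length $U$ before their insertion.

Finally, stretch by the factor $\sigma$. The resulting drawing $\Gamma$ is a union of edges of the lattice $\sigma\mathbb Z^2$, which we call *segments*. The map $V$ consists of the integer points of $\Gamma$, except that on each cut edge we delete the point adjacent to the cut end. A stub thus stops at distance 2 from the vertex at its cut end.

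The movement graph consists of the trunk, the rows and the stubs, so it is a tree. Its size is polynomial in $n$ and $R$. We identify the vertices and edges of $H$ with their images in $\Gamma$. We fix $r$ and write $\nu=U\sigma/r$, so that $\Lambda/r=b\nu$.

### 3.2 Upper bound

We prove Theorem 8(a).

To *staff* an edge is to place an agent on every $r$-th cell along it and on both of its extreme cells. For a cut edge, these are the cells of the stub. A set of edges of total weight $\omega$ has at most $(\omega+1)U$ segments. Staffing it therefore takes at most
$$(\omega+1)\nu+2D\le(\omega+2)\nu \tag{1}$$
agents.

A *network* is a connected subgraph $Q$ of $H$ that contains $B$ and whose edges are staffed. Each staffed edge has an agent within distance 2 of each of its ends. Since $r\ge4$, all agents of a network are connected to the base. So is any other agent standing on a vertex of $Q$.

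A *route* is a path of the movement tree that starts at a vertex of $Q$ and consists of whole edges. Its last edge may be a stub. The route is *served* if the vertices of $Q$ divide it into pieces of weight at most $2\lambda$. An *escort* is a group of $\lceil(2\lambda+2)\nu\rceil$ agents.

**Lemma 9.** An escort can travel to the end of a served route and back while the agents of $Q$ stay still. It can take along additional agents, its passengers. It can leave them at the end of the route if that end is a vertex of $Q$. It can also leave them staffing the last edge $e$ if $Q\cup\{e\}$ is connected. These operations take polynomially many steps and can be undone.

*Proof.* On each piece, the group advances together and drops escort agents so as to staff the piece. By (1) there are enough of them, and they keep the group connected to the start of the piece.

If the piece ends at a vertex of $Q$, the dropped agents then rejoin the group one at a time, rearmost first. Each stays within distance $r$ of a stationary agent ahead of it, which is connected through the end of the piece.

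Passengers are never needed as relays. They stop at their destinations, where they are connected without the escort. The escort then retraces its own moves. To undo the operation, reverse it. ∎

**The frame.** We keep an escort and all unused agents at $B$. We first staff the trunk, the rail and the stubs of the rail, which all have weight 0.

Then, for $i=1,\dots,n$, we take the masts that meet $S_i$ from left to right. On each, we staff the stub going down from $S_i$ and then the stub going up, if there is one. The mast is already staffed up to $A_i$, so the network stays connected. The route along $S_i$ is served, because consecutive masts are two edges apart.

The resulting network, the *frame*, contains all masts. It serves all routes from $B$ along service rows and their stubs, and all routes from $z_v$ within the yard of $v$.

**Opening a vault.** We represent a pebble on $u$ by a *garrison* standing on $z_u$. A garrison consists of an escort and $\lceil(b+2)\nu\rceil$ further agents. Suppose that the pebbled nodes enable $v_i$. We apply Lemma 9 as follows.

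1. For each clause of $v_i$, choose a pebbled node $u$ in it. The garrison of $u$ staffs the $b$ taps of its lane in the bays of that clause. Different clauses use different garrisons.
2. In each bay, agents from $B$ staff the feeder upward from the staffed tap to the sill. Each of these edges is a stub of a service row.
3. The sill is now served, since the network touches it in every bay. Agents from $B$ staff its edges of weight 0, working outward from column 0 in each bay.
4. For $y=0,\dots,h-1$ in turn, all vertices of $L_{i,y}$ are in the network, so this row is served. Agents from $B$ staff its stubs.

The route from $B$ to $z_{v_i}$ is now served. For a source, the frame already serves it. We can thus send a garrison to $z_{v_i}$, or bring one back, and then undo steps 4 to 1. This simulates one move of the pebble game.

**Covering.** For each node $v$, simulate a pebbling that enables $v$ and open its vault. Visit all its rows and their stubs with the escort, then undo everything except the frame. The remaining cells are in the frame or on routes that it serves. After visiting them, dismantle the frame.

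Let $c_v$ consist of the frame, one agent on $z_v$, and all other agents at $B$. To reach it, leave one passenger on $z_v$ while the vault of $v$ is open, and undo the rest.

**Counting.** The edges of weight 0 take at most $2\nu$ agents. The escort at $B$ and one passenger take at most $(2\lambda+4)\nu$. Each of the at most $p$ garrisons takes at most $(b+2\lambda+6)\nu$. The total is at most
$$pb\nu+(n+1)(2\lambda+6)\nu\le pb\nu+412n^3\nu\le(p+\tfrac13)b\nu .$$
Each pebble move uses polynomially many applications of Lemma 9, which gives the bound on the length. ∎

### 3.3 Lower bound

We prove Theorem 8(b). Prices are at most $n$, so we may assume that $x=kr/\Lambda$ is less than $n$. We append to the execution its reverse, so that it starts and ends with all agents at $B$. Put
$$\mu=U(\sigma/r-1)\ge\left(1-\tfrac1{100n}\right)\nu .$$
A set of cells is *crowded* if it holds at least $\lambda\mu/2$ agents. We have $k=xb\nu\le2nb\mu$, so **at most $g$ pairwise disjoint sets are crowded at any time**.

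We first turn radio links into paths of $\Gamma$. Disjoint segments are at distance at least $\sigma>r$. Hence two communicating cells lie on one segment, or on two segments with a common end. Join them along the segment in the first case, and through the common end in the second. On each segment, this path uses an interval of length at most $r$.

At a given time, a point is *lit* if it lies on such a path between two agents, or between an agent and $B$. The lit set is connected and contains $B$ and all agents.

**Fact 10.** A fully lit segment has at least $\sigma/r-1$ agents in its interior. Consequently:

1. a fully lit tap holds at least $\mu$ agents;
2. if an agent is at the midpoint of a long edge, the interior of that edge is crowded;
3. at most $g$ long edges are fully lit at any time.

*Proof.* The agents on the segment divide it into intervals. The interval used by any link ends at agents or at ends of the segment. So each interval of the division is contained in the interval of some link, and has length at most $r$. This proves the first claim.

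A tap has at least $U$ segments, which gives item 1. Each half of a long edge has at least $\lambda U/2$ segments, so the interior of the edge is crowded as soon as one half is fully lit. This gives item 3. It also gives item 2, since a lit path leads from the agent to $B$. ∎

The *floor* of a bay is the part of the sill between its columns $-w$ and $w$. The bay is *live* if some point of its floor is lit. Its *core* is the subgraph of $H$ induced by the columns $-g-1,\dots,g+1$.

**Fact 11.** Consider a bay of $v_i$. If an agent is in its core, the bay is live. If an agent is on the vertex of column 0 in $L_{i,y}$, then for each $y'<y$, some stub of $L_{i,y'}$ in the columns $-g,\dots,g$ holds an agent.

*Proof.* Follow a simple lit path from the agent to $B$. The subgraph induced by the columns of the bay is attached to the rest of $H$ only at the floor and at the columns $\pm w=\pm(2g+2)$. Above the floor, its horizontal edges are long. By Fact 10, the path runs through at most $g$ of them entirely. It therefore reaches the floor before it can reach a column $\pm w$.

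In the second case, the path stays within the columns $-g,\dots,g$ until it reaches the floor. It runs through a whole vertical edge between $L_{i,y'+1}$ and $L_{i,y'}$. By Fact 10, the interior of this edge holds an agent, which is on a stub of $L_{i,y'}$. ∎

From now on, being *on a row* means being on the row or one of its stubs, excluding its trunk vertex. These sets of cells are disjoint, and an agent can enter one only from the trunk.

Number the bays of $v_i$ from left to right, starting at 1. An agent *reaches bay $j$ along $L_{i,y}$ during $(t_0,t_1]$* if it is on the trunk at time $t_0$, on $L_{i,y}$ throughout $(t_0,t_1]$, and on that row's vertex in column 0 of bay $j$ at time $t_1$.

The next lemma is the central step. The agent meets the bays one after another, yet they must all be live at a single instant.

**Lemma 12 (Vault).** Let $y\ge j(g+1)+1$. If an agent reaches bay $j$ along $L_{i,y}$ during $(t_0,t_1]$, then at some time in $(t_0,t_1]$ the bays $1,\dots,j$ are all live.

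*Proof.* We use induction on $j$. By Fact 11, bay $j$ is live at time $t_1$, which settles the case $j=1$. Let $j>1$. If bay $j$ is live throughout $(t_0,t_1]$, apply the induction hypothesis to the same agent, which reached bay $j-1$ on its way.

Otherwise, let $t$ be the last time in $(t_0,t_1]$ at which bay $j$ is not live. By Fact 11, its core is empty at time $t$. Among the $g+1$ rows $L_{i,y-g-1},\dots,L_{i,y-1}$, choose a row $L_{i,y'}$ that is not crowded at time $t$. Note that $y'\ge(j-1)(g+1)+1$.

By Fact 11, at time $t_1$ some agent is on a stub of $L_{i,y'}$ in the columns $-g,\dots,g$ of bay $j$. It was outside the core at time $t$. So at some time $t'\in(t,t_1]$, it was at the midpoint of an edge of $L_{i,y'}$ joining column $-g-1$ to column $-g$, or column $g$ to column $g+1$. This edge is long, so its interior is crowded at time $t'$.

The whole row was not crowded at time $t$. Hence one of the agents on this edge at time $t'$ was not on the row at time $t$. That agent has since come from the trunk, and it reached bay $j-1$ along $L_{i,y'}$ during a subinterval of $(t,t']$. By the induction hypothesis, the bays $1,\dots,j-1$ are all live at some time in $(t,t']$. Bay $j$ is also live at that time, by the choice of $t$. ∎

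Put $\theta=(b-2g)\mu/d$. A node is *loaded* at a given time if its yard holds at least $\theta$ agents. It is *open* if the set of loaded nodes enables it.

**Fact 13.** If an agent is in the yard of $u$ at time $t$, then $u$ is open at two times $t^-\le t\le t^+$ such that the agent is on the lane of $u$ throughout $[t^-,t^+]$.

*Proof.* A source is always open, so let $u$ be a gate. Since its last visit to the trunk, the agent has reached the last bay of $u$ along the lane. As $h=2b(g+1)+1$, Lemma 12 gives a time $t^-$ in this period at which all bays of $u$ are live.

For each bay, consider the set of vertices of its columns and feeder. A lit path from the floor to $B$ runs through a whole edge that has exactly one end in this set. Such an edge is long, or is a tap of the bay. These vertex sets are disjoint, so the at most $g$ fully lit long edges account for at most $2g$ bays.

Each clause of $u$ therefore has at least $b-2g$ bays with a fully lit tap. These taps hold at least $(b-2g)\mu$ agents, and they lie in the yards of the at most $d$ nodes of the clause. One of these nodes is loaded. Thus $u$ is open at time $t^-$. The same argument applied to the reversed execution gives $t^+$. ∎

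We now extract a pebbling. Suppose that $u$ is loaded at time $t$. Apply Fact 13 to all agents in its yard, and keep the latest $t^-$ and the earliest $t^+$. Then $u$ is open at both ends of $[t^-,t^+]$, and its lane holds at least $\theta$ agents throughout.

Let $I_u$ be the union of these real intervals over all times at which $u$ is loaded. Then $u$ is open at both ends of each connected component of $I_u$. For each integer time $t$ in turn:

1. add, in topological order, the nodes $u$ for which a component of $I_u$ starts at $t$;
2. remove, in reverse topological order, the nodes for which a component ends at $t$.

Each move concerns a node that is open at time $t$. Its loaded predecessors are pebbled when the move is made, so the move is legal. Every pebbled node has at least $\theta$ agents on its lane, so at most $k/\theta$ pebbles are used.

An agent visits $z_v$, so by Fact 13 the node $v$ is open at some time. After step 1 for that time, the pebbled set enables $v$. Hence the price of $v$ is at most
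$$\frac k\theta=\frac{d\,x\,b\nu}{(b-2g)\mu}\le\frac{dx}{(1-0.08/n)(1-0.01/n)}\le dx\left(1+\frac{0.1}{n}\right)\le d\left(x+\frac1{10}\right).$$
This completes the proof of Theorem 8. ∎

## 4 Fixed-Range Topological Graphs

Without OR gates, the simulation determines the price exactly.

**Theorem 14.** For every fixed integer $r\ge4$, Reachability and Coverage are PSPACE-complete on the graphs $G(V,r)$ where $V$ is a tree map.

*Proof.* Membership is given by Proposition 5. For hardness, take an instance of Theorem 7 with sink $v$, where we may assume $p\le n$. Apply Theorem 8 with $R=r$, and let $k=\lceil(p+\frac13)\Lambda/r\rceil$. We ask whether $k$ agents can cover the map, or respectively reach $c_v$.

($\Rightarrow$) A pebbling that enables the only sink has pebbled every other node at some point. So if $v$ has price at most $p$, every node does. By Theorem 8(a), both instances are positive.

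($\Leftarrow$) If either instance is positive, an agent reaches $z_v$. We have $d=1$ and $kr/\Lambda<p+\frac12$. By Theorem 8(b), the price of $v$ is less than $p+1$. ∎

## 5 Larger Fleets and Longer Ranges

We now prove the main result.

**Theorem 15.** There is a constant $\varepsilon>0$ such that, given a tree map with $N$ cells, a cell $z$ and integers $k,\ell$ in unary, it is NP-hard to distinguish the following two cases.

* **Yes:** $k$ agents of range 4 have a covering execution of length at most $\ell$.
* **No:** no execution from the base, of any length, with at most $N^\varepsilon k$ agents and range at most $4N^\varepsilon$, brings an agent to $z$.

By Theorem 8, it suffices to build circuits whose prices have a polynomial gap. We do this in two steps.

### 5.1 A gap for satisfying assignments

A circuit with a designated output computes a monotone Boolean function of its sources, which we then call *inputs*. The *weight* of an assignment is its number of true inputs.

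We start from Exact Cover, which is NP-complete [Karp, 1972]. Given subsets $E_1,\dots,E_m$ of a set $E$, it asks whether some of them partition $E$. By adding empty sets, we may assume that $m$ is large and that $E\subseteq\{0,\dots,m-1\}$. Put $M=m^4$, and let $q$ be a prime between $16M^2m^2$ and $32M^2m^2$.

**Lemma 16.** One can construct in polynomial time a circuit $F$ with the following properties. If there is an exact cover, $F$ accepts an assignment of weight $mq+1$. Otherwise, $F$ accepts no assignment of weight at most $Mq$.

*Proof.* In $\mathbb F_q[X]$, put $e_i=\sum_{a\in E_i}X^a$ and $e=\sum_{a\in E}X^a$. Since $q>m$, an exact cover exists if and only if $e$ is the sum of a subfamily of the $e_i$.

The circuit has inputs $x_{i,\beta,\eta}$ for $1\le i\le m$ and $\beta,\eta\in\mathbb F_q$. For $\alpha,\beta,\xi,\eta\in\mathbb F_q$, it has nodes $\Phi_i(\alpha,\beta,\xi,\eta)$. Their intended meaning is that the $i$-th partial sum takes the value $\xi$ at $\alpha$ and the value $\eta$ at $\beta$.

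If $\xi=\eta=0$, the node $\Phi_0(\alpha,\beta,\xi,\eta)$ is a fixed extra input $x_0$. Otherwise it is a conjunction of $Mq+1$ further inputs. For $i\ge1$, put
$$\Psi_i(\alpha,\beta,\xi,\eta)=\Phi_{i-1}(\alpha,\beta,\xi,\eta)\vee\Phi_{i-1}\big(\alpha,\beta,\xi-e_i(\alpha),\eta-e_i(\beta)\big),$$
$$\Phi_i(\alpha,\beta,\xi,\eta)=\Psi_i(\alpha,\beta,\xi,\eta)\wedge\bigwedge_{\beta'}\bigvee_{\eta'}\big(\Psi_i(\alpha,\beta',\xi,\eta')\wedge x_{i,\beta',\eta'}\big).$$
The output is $\bigwedge_{\alpha,\beta}\Phi_m(\alpha,\beta,e(\alpha),e(\beta))$. Gates of large fan-in are replaced by binary trees.

Suppose that there is an exact cover, with partial sums $P_0=0,P_1,\dots,P_m=e$. Set $x_0$ and all the $x_{i,\beta,P_i(\beta)}$ to true. By induction on $i$, every node $\Phi_i(\alpha,\beta,P_i(\alpha),P_i(\beta))$ is true. So the output is true.

Conversely, fix an accepted assignment of weight at most $Mq$. We construct sets $\mathcal P_i$ of subset sums of $e_1,\dots,e_i$, and sets $Z_i\subseteq\mathbb F_q$, such that:

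1. $|\mathcal P_i|\le2M$ and $|Z_i|\ge q-8M^2mi\ge q/2$;
2. distinct members of $\mathcal P_i$ differ at every point of $Z_i$;
3. if $\alpha,\beta\in Z_i$ and $\Phi_i(\alpha,\beta,\xi,\eta)$ is true, then $(\xi,\eta)=(P(\alpha),P(\beta))$ for some $P\in\mathcal P_i$.

Take $\mathcal P_0=\{0\}$ and $Z_0=\mathbb F_q$. For $i\ge1$, let $\mathcal P'=\mathcal P_{i-1}\cup(\mathcal P_{i-1}+e_i)$. This set has at most $4M$ members, each of degree less than $m$. Obtain $Z_i$ from $Z_{i-1}$ by deleting the at most $8M^2m$ points at which two distinct members agree. Put
$$\mathcal P_i=\{P\in\mathcal P' : x_{i,\beta,P(\beta)}\text{ is true for all }\beta\in Z_i\}.$$
Item 2 holds by construction. The members of $\mathcal P_i$ account for $|\mathcal P_i||Z_i|$ distinct true inputs, which gives item 1.

For item 3, let $\Phi_i(\alpha,\beta,\xi,\eta)$ be true with $\alpha,\beta\in Z_i$. Then $\Psi_i(\alpha,\beta,\xi,\eta)$ is true, so $(\xi,\eta)=(P(\alpha),P(\beta))$ for some $P\in\mathcal P'$. For each $\beta'\in Z_i$, there is an $\eta'$ such that $\Psi_i(\alpha,\beta',\xi,\eta')$ and $x_{i,\beta',\eta'}$ are true. Then $(\xi,\eta')=(P'(\alpha),P'(\beta'))$ for some $P'\in\mathcal P'$. The polynomials $P$ and $P'$ agree at $\alpha$, so they are equal, and $\eta'=P(\beta')$. Hence $P\in\mathcal P_i$.

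Finally, fix $\alpha\in Z_m$. Since the output is true, for each $\beta\in Z_m$ some $P\in\mathcal P_m$ agrees with $e$ at both $\alpha$ and $\beta$. By item 2, this $P$ does not depend on $\beta$. It agrees with $e$ at $q/2\ge m$ points or more, so $P=e$. Thus an exact cover exists. ∎

### 5.2 A gap for prices

A pebbling could use the inputs of $F$ one at a time. We force it to hold many at once, by a nesting argument like that of Lemma 12.

**Lemma 17.** Let $F$ be a circuit with $f\ge2$ nodes, and let $W\ge1$ be an integer. In time polynomial in $f$ and $W$, one can construct a circuit with more than $Wf$ nodes and a designated node $v$ such that:

1. if $F$ accepts an assignment of weight $s$, then every node has price $O(sf\log(Wf))$, by a pebbling of length polynomial in $f$ and $W$;
2. if $F$ accepts no assignment of weight at most $W$, then $v$ has price at least $Wf$.

*Proof.* Obtain $F'$ from $F$ by making each input the root of an AND tree with $f$ new *leaves*. Put $K=Wf$ and $\tau=(K+1)^2$. Take copies of $F'$, called *layers* $0,\dots,\tau$, with outputs $o_0,\dots,o_\tau$.

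The leaves of layer 0 are sources. For $y\ge1$, the copy of a leaf in layer $y$ is the AND of $o_{y-1}$ and of the copy of that leaf in layer $y-1$. The copies of a leaf form its *thread*. Let $v=o_\tau$.

*Item 1.* Fix any input $a$ of $F$. Let $T$ consist of the leaves under $a$ and under the $s$ true inputs, so that $|T|\le(s+1)f$. The copy of $T$ in layer 0 can be added or removed freely. If $T$ is pebbled in layer $y-1$, we can add or remove its copy in layer $y$. To do so, pebble the other nodes of layer $y-1$ that $T$ makes true, change the copy, and unpebble those nodes. This uses $O(sf)$ pebbles.

We now use Bennett's recursion. To change layer $y_2$ from layer $y_1$, recursively pebble the middle layer, change layer $y_2$ from it, and unpebble the middle layer. Starting from nothing, this adds or removes the copy of $T$ in any layer $y$, with $O(sf\log\tau)$ pebbles and polynomially many moves.

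We can thus pebble $a$ in layer $y$ and remove all auxiliary pebbles. Do this for every input $a$, and then pebble the gates of $F$ in layer $y$. At most $f$ further pebbles are kept. Every node of layer $y$ is pebbled at some point, so its price is $O(sf\log\tau)$.

*Item 2.* Every set of leaves that satisfies $F'$ has more than $K$ members. Suppose that $v$ has price less than $K$. Then some pebbling with at most $K$ pebbles places a pebble on $o_\tau$.

Call a time interval *$y$-high* if each of $o_0,\dots,o_y$ is pebbled at some time in it. The whole pebbling is $\tau$-high. Let $J$ be $y$-high with $y\ge K+1$, and suppose that $j$ threads each carry a pebble throughout $J$.

At the start of $J$, one of the layers $y-K,\dots,y$ carries no pebble. Call it $y'$. Since $o_{y'}$ is pebbled during $J$, the leaves of layer $y'$ that are pebbled at some time in $J$ satisfy $F'$. There are more than $K$ of them. So one of them, pebbled at a time $t_1\in J$, has a thread that was empty at the start of $J$.

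Let $t$ be the last time before $t_1$ at which this thread is empty. The thread carries a pebble throughout $(t,t_1]$, and it is not one of the previous $j$ threads. Each of its nodes in layers $0,\dots,y'$ receives a pebble during $(t,t_1]$. Hence this interval is $(y'-1)$-high, and in particular $(y-K-1)$-high.

After $K+1$ such steps, $K+1$ threads carry pebbles simultaneously. This is a contradiction. ∎

### 5.3 Proof of Theorem 15

Apply Lemma 17 to the circuit of Lemma 16, with $W=m^4q$. Put $p=\lfloor Wf/(10m^2)\rfloor$. Apply Theorem 8 to the resulting circuit with $R=4m$. Let $z=z_v$ and $k=\lceil(p+\frac13)\Lambda/4\rceil$. All sizes are polynomial in $m$, so $N^\varepsilon\le m$ for some constant $\varepsilon>0$.

Suppose that there is an exact cover. Then every node has price $O(mqf\log m)$, by pebblings of polynomial length. For large $m$ this is at most $p$. By Theorem 8(a), $k$ agents of range 4 cover the map. The length is at most a fixed polynomial in $m$, which we take as $\ell$.

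Suppose that there is no exact cover. Then $v$ has price at least $Wf$. If $mk$ agents of range $4m$ could bring an agent to $z$, Theorem 8(b) would bound this price by
$$2\left(\frac{4m^2k}{\Lambda}+\frac1{10}\right)\le2m^2(p+1)+1<Wf .$$
So they cannot, and neither can fewer agents or agents of shorter range. ∎

**Corollary 18.** On tree maps with $N$ cells, it is NP-hard to approximate within a factor $N^\varepsilon$ either the least number of agents of range 4 that can cover the map, or the least range with which a given number of agents can cover it. Moreover, bReachability and bCoverage are NP-complete on tree maps with range 4.

*Proof.* The approximation bounds and the hardness of bCoverage follow directly from Theorem 15. For bReachability, use the same reduction with the target $c_v$ of Theorem 8(a). Membership in NP is given by Proposition 5. ∎

## 6 Related Work

| Movement | Communication | Unbounded planning |
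|---|---|---|
| Arbitrary graph | Arbitrary | PSPACE-complete [Tateo et al., 2018; Charrier et al., 2019] |
| Undirected graph | Sight-moveable | Polynomial time [Charrier et al., 2019] |
| Subgraph of the 3D grid | Range-based | Path finding is PSPACE-hard [Calviac et al., 2023] |
| Tree in the 2D grid | Euclidean range 4 | PSPACE-complete; NP-hard with $N^\varepsilon$ times more agents and range (this paper) |

*Figure 2: Complexity results.*

Hollinger and Singh [2012] proved that bounded connected planning is NP-hard, and Tateo et al. [2018] proved that the unbounded problem is PSPACE-complete. Charrier et al. [2018; 2019; 2020] treated coverage. Scherer and Rinner [2019] obtained NP-hardness results for related surveillance problems. The closest geometric result is that of Calviac et al. [2023], for three-dimensional grids. Our results need only two dimensions, start all agents at the base, and include coverage and approximation.

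When range is measured along the movement graph, links do not cross obstacles. Fioravantes et al. [2026] give parameterized algorithms for that model with collisions, and Suzuki and Okumura [2026] study its makespan for anonymous agents. Placing static relays in the open plane admits a constant-factor approximation [Efrat et al., 2015]. Corollary 18 shows that nothing comparable is possible, unless P = NP, when relays must travel among obstacles and stay connected on the way.

The reversible pebble game and the recursion in Lemma 17 are due to Bennett [1989]. Chan et al. [2015] proved Theorem 7, and they also use layered graphs of parallel paths for pebbling lower bounds.

Lemma 16 concerns the minimum monotone satisfying assignment problem. Subpolynomial inapproximability factors for it come from probabilistically checkable proofs [Alekhnovich et al., 2001; Dinur and Safra, 2004; Dinur et al., 2015]. Lemma 17 and Theorem 8 would also transfer those factors to maps. We gave a direct proof, by standard polynomial fingerprinting, to obtain a polynomial factor. Its use of short lists of locally consistent values is in the spirit of Barto and Kozik [2022].

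## 7 Conclusion

Once links may cross obstacles, connected planning is hard on solid two-dimensional grids, even on trees with a constant range. It remains NP-hard when the fleet and the range both grow by a small power of the map size. Restricting the terrain to solid grids therefore cannot replace the sight-moveable assumption of Charrier et al. [2019].

Several questions remain. Our exponent $\varepsilon$ is small, and we have not tried to optimize it. Our links must jump over a corridor, so the construction does not cover ranges below 4. We let agents share cells, and have not treated collisions. Finally, our maps are not sight-moveable, so the results do not address bounded planning on solid grids with line-of-sight communication.

## References

* M. Alekhnovich, S. Buss, S. Moran and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1), 2001.
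* L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.
* C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18(4), 1989.
* I. Calviac, O. Sankur and F. Schwarzentruber. Improved complexity results and an efficient solution for connected multi-agent path finding. *AAMAS*, 2023.
* S. M. Chan, M. Lauria, J. Nordström and M. Vinyals. Hardness of approximation in PSPACE and separation results for pebble games. *FOCS*, 2015. Numbering follows arXiv:2305.19104.
* T. Charrier, F. Schwarzentruber and E. Soulier. Dynamic connected cooperative coverage problem. arXiv:1810.06213, 2018.
* T. Charrier, A. Queffelec, O. Sankur and F. Schwarzentruber. Reachability and coverage planning for connected agents. *IJCAI*, 2019. Extended version: arXiv:1903.04300.
* T. Charrier, A. Queffelec, O. Sankur and F. Schwarzentruber. Complexity of planning for connected agents. *Autonomous Agents and Multi-Agent Systems*, 34, 2020.
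* I. Dinur, P. Harsha and G. Kindler. Polynomially low error PCPs with polyloglog n queries via modular composition. *STOC*, 2015.
* I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5), 2004.
* A. Efrat, S. P. Fekete, J. S. B. Mitchell, V. Polishchuk and J. Suomela. Improved approximation algorithms for relay placement. arXiv:1511.02525, 2015.
* F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos and M. Opler. Exact algorithms for multiagent path finding with communication constraints on tree-like structures. *Journal of Artificial Intelligence Research*, 85, 2026.
* G. A. Hollinger and S. Singh. Multirobot coordination with periodic connectivity: theory and experiments. *IEEE Transactions on Robotics*, 28(4), 2012.
* R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
* A. Lingas. A PSPACE complete problem related to a pebble game. *ICALP*, 1978.
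* J. Scherer and B. Rinner. Multi-robot persistent surveillance with connectivity constraints. arXiv:1909.07703, 2019.
* T. Suzuki and K. Okumura. Even loose proximity constraints make makespan-optimal unlabeled multi-agent pathfinding hard. arXiv:2611.21277, 2026.
* D. Tateo, J. Banfi, A. Riva, F. Amigoni and A. Bonarini. Multiagent connected path planning: PSPACE-completeness and how to deal with it. *AAAI*, 2018.
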